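# On the price of implicit service differentiation: buffer size and TCP fairness in a fluid model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carofiglio and Muscariello showed that Shortest Queue First (SQF) protects an unlabeled stream running above the fair rate, but makes TCP flows take turns on the link. We determine how much of this unfairness any scheduler can remove. The setting is the fluid model of $N$ long-lived TCP Reno flows on one link, with constant round trip times and instantaneous loss feedback.

Suppose that a scheduler gives zero loss rate, or more than the fair share, to a TCP flow whose rate becomes capped at a given level above the fair rate. We prove that it must pay, in buffer space or in recurring deviation from fair queuing, an amount quadratic in the bandwidth-delay product. The bound is explicit and allows any memory and any drop policy.

Under standard additive increase, a new scheduler attains the bound for all $N$, round trip times and buffer sizes, up to a logarithmic number of buffer slots per flow. Under the increase law used to analyze SQF, we find the asymptotically exact optimum for subquadratic buffers and the buffer size at which unfairness vanishes. For two equal flows, either of SQF's two costs can be removed while the other is divided by four, and four is asymptotically best possible.

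## 1 Introduction

### 1.1 Implicit differentiation and fairness

A router differentiates *implicitly* when it favors streaming traffic without reading labels. Two per-flow schedulers do so on a link of capacity $C$ shared by $N$ flows.

- *Fair Queuing* (FQ) is fair at all time scales and protects streams below the fair rate $C/N$ [5]. Faster streams lose packets, as has been measured for video conferencing [6].
- *Shortest Queue First* protects a stream of any rate up to $C$ against a TCP flow. However, it serves two TCP flows in long alternating phases and favors the larger round trip time (RTT) [1].

We ask whether some other scheduler can combine the fairness of the first with the protection of the second.

### 1.2 Previous models

The closest work is [1], which solves a fluid model of TCP under FQ, SQF and Longest Queue First. SQF has since been studied on access lines [2], in steady state [3] and in heavy traffic [4]. Confucius [7] classifies flows by buffer occupancy and comes with bounds on its transient behavior. These works analyze particular schedulers. We know of no lower bound on the cost of implicit differentiation that holds for all of them.

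Three ideas used below have precedents.

- The area under Reno's linear ramp is quadratic in the bandwidth-delay product. This fact determines the size of a traffic policer in [8, 9].
- Indistinguishable executions are used in [10] to prove an impossibility result for end-to-end congestion control.
- Classifying a flow by its response to drops goes back at least to [11].

### 1.3 Contribution

Sec. 2 extracts the costs of SQF from [1], and Sec. 3 defines the model. Sec. 4 contains the main result, a closed-form function $\Phi$ of the buffer size $B$. Under standard additive increase, the least unfairness of a differentiating scheduler lies between $\Phi(B+\varepsilon)$ and $\Phi(B)$, where $\varepsilon$ is logarithmic in $C$.

Sec. 5 treats the increase law of [1], and then time-averaged fairness. Sec. 6 evaluates the formulas and Sec. 7 discusses their scope. Two auxiliary results are proved in the appendices.

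## 2 Preliminary remarks

Consider two TCP flows with RTTs $R_1\ge R_2$. In the SQF limit cycle of [1, Lemma 5.1], flow $k$ holds the whole link for a time $2CR_k^2$. During that phase its queue equals
$$B/2-Ct+t^2/(2R_k^2).$$
This must be nonnegative, so the cycle needs $B\ge C^2R_1^2$.

With equal RTTs $R$ and $W=CR$, the cycle therefore needs $W^2$ packets of buffer, and each phase puts one flow $W^2$ packets ahead of its fair share. With unequal RTTs the lead grows without bound.

In return, a constant-rate stream competing with one TCP flow has zero stationary loss [1, Sec. 6.2]. The mechanism does not rely on the rate being constant. While the buffer is full, a stream that has the shorter queue and sends at rate at most $C$ keeps the shorter queue and is not dropped.

This raises three questions:

i) Are the quadratic costs peculiar to SQF?

ii) Is its RTT bias necessary?

iii) At what rate can buffer space be exchanged for fairness?

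## 3 Fluid model

### 3.1 Assumptions

There are $N\ge2$ flows with constant RTTs $R_1\ge\dots\ge R_N$, and loss feedback is instantaneous. The closed-form analysis of [1] makes the same two simplifications. Data is counted in packets.

| Symbol | Meaning |
|---|---|
| $C$, $B$ | link capacity, size of the shared buffer |
| $f=C/N$ | fair rate |
| $x\in(f,C]$, $h=x-f$ | stream rate to be protected, its excess over $f$ |
| $A_k,D_k,L_k$ | sending, service and loss rates of flow $k$ |
| $Q_k$, $Q=\sum_kQ_k$ | queue of flow $k$, total queue |
| $S_k(s,t)=\int_s^tD_k$ | service of flow $k$ in $[s,t]$ |
| $\alpha_k=1/R_k^2$ | increase rate of flow $k$ |
| $\sigma=\sum_k\alpha_k$, $\beta_k=\sigma-\alpha_k$ | increase rate of all flows, and of all flows but $k$ |

Write $y^+=\max(y,0)$. Our error terms are
$$\varepsilon_k=3+2(\ln (CR_k))^+,\qquad \varepsilon=\sum_k\varepsilon_k .$$
All rates are nonnegative and locally integrable. Solutions of differential equations are absolutely continuous, and the equations hold almost everywhere.

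### 3.2 Source equations

A TCP flow starts from $A_k(0)>0$ and obeys
$$A_k'=\alpha_kg_k-\tfrac12A_kL_k. \tag{1}$$
We consider two increase laws:

- the *standard law* $g_k=1$, as in [12];
- the *service-weighted law* of [1], $\;g_k=\mathbf 1_{\{Q=0\}}+\frac{D_k}{C}\mathbf 1_{\{Q>0\}}$.

Both satisfy $D_k/C\le g_k\le1$.

A flow is *capped from $t_0$* if, from that time on, it sends at the smaller of $x$ and the solution of (1). This models an adaptive stream with maximum bit rate $x$.

### 3.3 Queue disciplines

The buffer starts empty, and
$$Q_k'=A_k-D_k-L_k,\qquad Q_k\ge0,\qquad Q\le B,\qquad \sum_kD_k\le C. \tag{2}$$

A *scheduler* is any rule that chooses the $D_k$ and $L_k$ from present and past sending rates, subject to (2). It may know all parameters, idle, drop early and push out queued data. It is not told which flows are capped.

We assume that the closed loop has a unique solution on every interval $[0,t]$. The lower bounds use this only through the following property.

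**(I)** If $A_k\le x$ on $[t_0,t]$ in the run with $N$ TCP flows, then on $[0,t]$ this run coincides with the run in which flow $k$ is capped from $t_0$.

**Definition 3.1.** A scheduler is *$x$-differentiating* if, for every $k$ and $t_0$, when flow $k$ is capped from $t_0$ and the other flows are TCP,
$$\liminf_{t\to\infty}\frac1t\int_0^tL_k=0\qquad\text{or}\qquad\limsup_{t\to\infty}\frac{S_k(0,t)}t>f.$$

**Definition 3.2.** The *unfairness* of a scheduler is
$$\Delta=\lim_{t_0\to\infty}\ \sup_{t_0\le s\le t}\ \max_k\,\bigl|S_k(s,t)-f\,(t-s)\bigr|,$$
evaluated on the run with $N$ TCP flows.

This is the steady-state form of the usual absolute fairness bound [13]. It is finite only if every flow has long-run throughput $f$.

**Observation 3.3.** Suppose a scheduler gives zero loss rate, against TCP flows, to every single UDP stream whose time-varying rate is eventually at most $x$. Then it is $x$-differentiating, because a UDP stream can replay the trace of the capped flow.

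## 4 Analytical results

Define the nonincreasing function
$$\boxed{\ \Phi(B)=\left[\frac{h^2}{2\alpha_1}-B+\frac{\bigl((h-\sqrt{2\sigma B})^+\bigr)^2}{2\beta_1}\right]^+ } \tag{3}$$

The first term is the excess data that the flow with the largest RTT sends while climbing from $f$ to $x$. The buffer can absorb $B$ packets of it. The last term arises when the other flows must slow down to make room, and then need time to recover.

### 4.1 Lower bound for all scheduling disciplines

**Theorem 4.1.** *Under either increase law, every $x$-differentiating scheduler has $\Delta\ge\Phi(B+\varepsilon)$.*

*Proof.* Appendix A shows that a TCP flow cannot reach a high rate unless nearly all the data under its ramp has been served or is still stored, whatever the drop policy. Precisely, for $0<a\le\min(A_k(t),C)$ and $0\le\tau\le t$,
$$Q_k(t)+S_k(t-\tau,t)\ \ge\ a\tau-\tfrac12\alpha_k\tau^2-\varepsilon_k. \tag{4}$$

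Consider the run with $N$ TCP flows, and assume $\Delta<\infty$. Then each $S_k(0,t)-ft$ is bounded. The unused capacity $Ct-\sum_kS_k(0,t)$ is thus bounded and nondecreasing, so it converges.

We show that **1)** flow 1 exceeds $x$ again and again, **2)** it gains a lead on the way up, **3)** the other flows are slow at that moment, and **4)** the lead grows while they recover.

**1)** Suppose that $A_1\le x$ on some interval $[t_0,\infty)$. By (I), the run is also the one in which flow 1 is capped from $t_0$. From (1) and $g_1\ge D_1/C$,
$$x\ \ge\ A_1(t)\ \ge\ \frac{\alpha_1}{C}S_1(t_0,t)-\frac x2\int_{t_0}^tL_1 .$$
Since $S_1(0,t)/t\to f$, we get $\liminf\frac1t\int_0^tL_1\ge2\alpha_1/(Nx)>0$. Both alternatives of Definition 3.1 fail, a contradiction.

Hence $A_1(t)>x$ for arbitrarily large $t$. Below, $t$ tends to infinity along such times.

**2)** Apply (4) to flow 1 with $a=x$ and $\tau=h/\alpha_1$:
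$$S_1(t-\tau,t)-f\tau\ \ge\ \frac{h^2}{2\alpha_1}-Q_1(t)-\varepsilon_1. \tag{5}$$
Put $w=\bigl(h-\sqrt{2\sigma(B+\varepsilon)}\bigr)^+$. If $w=0$, the theorem follows from (5) and $Q_1(t)\le B$. Assume from now on that $w>0$.

**3)** Let $a_1=x$, and let $a_j=\min(A_j(t),C)$ for $j>1$. Sum (4) over all flows, with $a=a_j$ for flow $j$ and the common duration $\tau'=\sqrt{2(B+\varepsilon)/\sigma}$:
$$B+C\tau'\ \ge\ \tau'\sum_ja_j-\tfrac12\sigma\tau'^2-\varepsilon .$$
Therefore $\sum_ja_j\le C+\sqrt{2\sigma(B+\varepsilon)}=C+h-w$. It follows that $\sum_{j>1}a_j\le C-f-w<C$. In particular $a_j=A_j(t)$ for all $j>1$, and
$$\sum_{j>1}A_j(t)\le C-f-w .$$

**4)** Let $\theta=w/\beta_1$. At time $t$ the flows $j>1$ have at most $B-Q_1(t)$ packets queued. Their total sending rate grows with slope at most $\beta_1$. Hence
$$\sum_{j>1}S_j(t,t+\theta)\le B-Q_1(t)+(C-f-w)\theta+\tfrac12\beta_1\theta^2 .$$
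The link serves $C\theta-o(1)$ packets in $[t,t+\theta]$, so
$$S_1(t,t+\theta)-f\theta\ \ge\ \frac{w^2}{2\beta_1}-B+Q_1(t)-o(1).$$
Adding (5) cancels $Q_1(t)$. The intervals $[t-\tau,t+\theta]$ thus give
$$\Delta\ge\frac{h^2}{2\alpha_1}+\frac{w^2}{2\beta_1}-B-\varepsilon_1 .$$
Since $\varepsilon_1\le\varepsilon$ and $\Delta\ge0$, this proves the theorem. ∎

### 4.2 The Ramping Fair Queuing (RFQ) discipline

The proof shows that TCP flows must occasionally be allowed to exceed $x$. RFQ lets them do so one at a time, along the ramps that the proof identifies as cheapest.

Let $P_0=(4N^2+2N+1)CR_1^2$ and fix $P\ge P_0$. Appendix B constructs nonnegative, piecewise linear *admission rates* $c_k$ and *service rates* $d_k$ on $[0,P]$ with four properties.

- **(P1)** $\sum_kd_k=C$. Also, $c_k=d_k=f$ at time $P$ and during an initial *rest* of length $P-P_0+CR_1^2$.
- **(P2)** Each $c_k$ has slope at most $\alpha_k$, has only downward jumps, and takes the value $x$.
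- **(P3)** The backlogs $q_k(t)=\int_0^t(c_k-d_k)$ satisfy $q_k\ge0$, $\sum_kq_k\le B$ and $q_k(P)=0$.
- **(P4)** Each lead $\int_0^t(d_k-f)$ stays in an interval of length $\Phi(B)$ and vanishes at $t=P$.

RFQ has two modes and starts in the first.

- *Fair block*, of length $P$. Flow $k$ is admitted at rate $\min(A_k,c_k)$ and its excess is dropped. Its queue is drained by a server of rate $d_k$. At the end of the block, let $U$ be the set of flows whose rate never exceeded $x$ during it. If $U$ is empty, a new fair block starts. Otherwise RFQ enters the priority mode.
- *Priority mode.* Nothing is queued. Capacity is shared max-min fairly within $U$, and what remains is shared max-min fairly among the other flows. All excess is dropped. A fair block starts as soon as a flow of $U$ exceeds $x$.

**Theorem 4.2.** *Assume the standard law. For every $B\ge0$, RFQ satisfies (2) and has the following properties.*

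*(a) With $N$ TCP flows, the link is fully used after time $P$, and $\Delta\le\Phi(B)$.*

*(b) If one of these flows is capped from $t_0$, it sees neither loss nor queuing after $t_0+2P$. In particular, RFQ is $x$-differentiating.*

*(c) Replace any subset of the TCP flows, from time 0, by streams with arbitrary rates, each at most $x$ and at most $C$ in total. These streams see neither loss nor queuing after time $P$.*

*Proof.* **1)** Take a fair block that starts with an empty buffer, and measure time from its start. For any traffic,
$$Q_k(t)=\max_{0\le s\le t}\int_s^t\bigl(\min(A_k,c_k)-d_k\bigr)\ \le\ \max_{0\le s\le t}\bigl(q_k(t)-q_k(s)\bigr)=q_k(t).$$
By (P3), the buffer never overflows and is empty at the end of the block. By induction, every block starts with an empty buffer.

**2)** Let $k$ be a TCP flow. During a fair block,
$$A_k'=\alpha_k-\tfrac12A_k(A_k-c_k)^+,$$
whatever the other flows do. During the rest, flow $k$ has no loss while $A_k\le f$. It therefore exceeds $f$ within time $f/\alpha_k<CR_1^2$.

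From that moment the gap $z=A_k-c_k$ stays positive until the block ends. Indeed, by (P2) it jumps only upward, and while it is positive it satisfies $z'\ge-\frac12A_kz$ between jumps. Since $A_k$ is bounded on the block, $z$ cannot reach zero.

As $c_k$ takes the value $x$, every TCP flow exceeds $x$ in every fair block. Thus a TCP flow never belongs to $U$.

**3)** With $N$ TCP flows, fair blocks follow one another forever. From the second block on, all gaps are positive throughout. Flow $k$ is then admitted at rate exactly $c_k$, so $Q_k=q_k$ and $D_k=d_k$. Properties (P1) and (P4) give (a).

For (b), any fair block that starts at or after $t_0$ ends with $U=\{k\}$. So by time $t_0+2P$, RFQ has entered the priority mode with $U=\{k\}$. It never leaves this mode, and flow $k$ is served in full because $x\le C$.

For (c), the first block ends with $U$ equal to the set of streams, and the same argument applies. ∎

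**Corollary 4.3.** *Under the standard law, the infimum $\Delta^*$ of the unfairness of $x$-differentiating schedulers satisfies*
$$\Phi(B+\varepsilon)\le\Delta^*\le\Phi(B).$$

**Observation 4.4.** Definition 3.1 must cover streams whose rate can vary. Consider RFQ built for $B=0$ and a tiny $h$, and let $U$ instead collect the flows whose rate was constant during the block. A TCP rate is never constant, by the equation in step 2. This variant protects constant-rate streams of total rate at most $C$, with $\Delta\le h^2R_1^2$. Streams of exactly constant rate can thus be recognized at arbitrarily small cost.

## 5 Model extensions

### 5.1 Extension to the service-weighted law

Under this law a flow served at rate $f$ climbs $N$ times more slowly once the buffer is nonempty. The buffer needed for perfect fairness grows by the same factor. Put
$$B^*=\tfrac12Nh^2R_1^2 .$$

**Theorem 5.1.** *Assume the service-weighted law.*

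*(a) Every $x$-differentiating scheduler satisfies*
$$B+2N\Delta\ \ge\ B^*-N(\varepsilon_1+2\ln N+1).$$

*(b) For every $B$, some $x$-differentiating scheduler has $\Delta\le\Phi(0)$. If $B\ge B^*$, some such scheduler has $\Delta=0$. Both have properties (b) and (c) of Theorem 4.2, the second with $P\ge NP_0$.*

*Proof.* (a) Assume $\Delta<\infty$ and fix $\delta>\Delta$. Put
$$\eta=\sqrt{2\alpha_1(\varepsilon_1+\delta)},\qquad \tilde h=(h-\alpha_1\delta/C)^+ .$$
We claim that
$$B+\delta\ \ge\ \frac{N(\tilde h^2-\eta^2)}{2\alpha_1}-2N\ln N-2. \tag{6}$$
This is trivial if $\tilde h\le\eta$, so assume $\tilde h>\eta$.

At any sufficiently late time $v$ with $A_1(v)\ge f+\eta$, apply (4) with $a=f+\eta$ and $\tau=\eta/\alpha_1$. It gives
$$Q_1(v)>\frac{\eta^2}{2\alpha_1}-\varepsilon_1-\delta=0.$$
Hence $g_1=D_1/C$ at such times.

By step 1 of Theorem 4.1, choose a late time $t$ with $A_1(t)>x$. Let $\ell(v)=f+\tilde h-\alpha_1(t-v)/N$, and define $s$ by $\ell(s)=f+\eta$.

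Then $A_1>\ell$ on $[s,t]$. Otherwise, let $v$ be the last time in this interval at which $A_1(v)=\ell(v)$. On $[v,t]$ we have $A_1\ge f+\eta$, so
$$A_1(t)\le\ell(v)+\frac{\alpha_1}CS_1(v,t)<\ell(v)+\frac{\alpha_1}{C}\bigl(f\,(t-v)+\delta\bigr)=x,$$
a contradiction.

We may now apply inequality (7) of Appendix A to $\ell$. Its left side is at most $B+f\,(t-s)+\delta$. On its right side,
$$\int_s^t(\ell-f)=\frac{N(\tilde h^2-\eta^2)}{2\alpha_1},\qquad \int_s^t\frac{2\alpha_1}{\ell}=2N\ln\frac{f+\tilde h}{f+\eta}\le2N\ln N .$$
This proves (6).

Substitute $\tilde h^2\ge h^2-2h\alpha_1\delta/C$ into (6), and use $1+Nh/C\le N$. The result is
$$B+2N\delta\ge B^*-N\varepsilon_1-2N\ln N-2 .$$
Letting $\delta\downarrow\Delta$ and using $N\ge2$ gives (a).

(b) RFQ built for buffer size 0 keeps $Q\equiv0$. The two laws then coincide, and Theorem 4.2 applies.

If $B\ge B^*$, build the rates $c_k,d_k$ with $\alpha_k/N$ in place of $\alpha_k$. This multiplies $P_0$ by $N$ and makes (3) vanish, so $d_k\equiv f$ by (P4).

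Only step 2 of Theorem 4.2 needs checking. During the rest $Q=0$, so $g_k=1$. Afterwards, as long as $z>0$, flow $k$ is served at rate $f$. Hence $\alpha_kg_k\ge\alpha_k/N\ge c_k'$, and again $z'\ge-\frac12A_kz$. ∎

**Corollary 5.2.** *Fix $N$, the RTTs and $x/C$, and let $C\to\infty$.*

*(a) Under either law, if $B=o(C^2)$, then*
$$\Delta^*=(1+o(1))\,\frac{h^2}2\Bigl(\frac1{\alpha_1}+\frac1{\beta_1}\Bigr).$$

*(b) The infimum of the buffer sizes that allow an $x$-differentiating scheduler with $\Delta=0$ is $B^*/N-O(\log C)$ under the standard law. It is $B^*-O(\log C)$ under the service-weighted law.*

*Proof.* Here $h=\Theta(C)$ and $\varepsilon=O(\log C)$. For (a), $\Phi(B+\varepsilon)/\Phi(0)\to1$. For (b), $\Phi(B)=0$ exactly when $B\ge B^*/N$. Now apply Theorems 4.1, 4.2 and 5.1. ∎

### 5.2 Extension to time-averaged fairness

A scheduler can make its unfair episodes rare, but only by reacting slowly. Say that it *reacts within $T$* if a flow capped from any $t_0$, competing with TCP flows, has no loss after $t_0+T$.

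On the run with $N$ TCP flows, let
$$V=\liminf_{t\to\infty}\frac1t\int_0^t\frac1N\sum_k\Bigl(\frac{D_k}f-1\Bigr)^2 .$$
On a fully used link the integrand equals $1/J-1$, where $J$ is the instantaneous Jain index.

**Proposition 5.3.** *Assume the standard law and $B+\varepsilon_1\le h^2R_1^2/4$. Every scheduler that reacts within $T$ has*
$$V\ge\frac{h^3R_1^2}{16Nf^2\,(T+2CR_1^2)} .$$
*For $T\ge2P_0$, RFQ with $P=T/2$ reacts within $T$ and has $V\le2NP_0/T$.*

In this range, for fixed $N$ and $x/C$, the optimum is therefore of order $CR_1^2/T$.

*Proof.* Cut time into consecutive windows of the form $[t_0-CR_1^2,\ t_0+T+CR_1^2]$. Suppose that $A_1\le x$ from $t_0$ to the end of a window. By (I), flow 1 has no loss during the last $CR_1^2$ time units. Its rate then grows by $C$ and exceeds $x$, a contradiction.

So each window contains a time $t\ge t_0$ with $A_1(t)>x$. Inequality (5) holds at any such time. Hence flow 1 gains a lead of at least $h^2R_1^2/4$ on $[t-hR_1^2,t]$, which lies in the window. By the Cauchy–Schwarz inequality, each window contributes at least $h^3R_1^2/16$ to $\int(D_1-f)^2$. This proves the lower bound.

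Under RFQ, after the first block, the integrand vanishes during rests and is at most $N$ otherwise. Rests cover all but a fraction at most $P_0/P$ of the time. The reaction time is given by Theorem 4.2(b). ∎

## 6 Numerical results

The table evaluates the formulas for two flows with RTTs of 50 and 20 ms and packets of 1500 bytes. We take $x=0.7C$ and a buffer of one bandwidth-delay product, $B=CR_1$. Entries are rounded, and are in packets unless a unit is shown.

| $C$ | $B$ | Lower bound $\Phi(B+\varepsilon)$, either law | Upper bound $\Phi(B)$, standard law | $\Phi(B)/f$ |
|---|---|---|---|---|
| 10 Mbit/s | 42 | 0 | 0 | 0 s |
| 100 Mbit/s | 417 | 3,028 | 3,058 | 0.73 s |
| 1 Gbit/s | 4,167 | 370,530 | 370,671 | 8.9 s |

Under the standard law, differentiation costs no fairness at 10 Mbit/s. At 1 Gbit/s, every differentiating scheduler repeatedly puts one TCP flow almost nine seconds of fair service ahead.

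## 7 Discussion and conclusions

***SQF.*** Take the law of [1], two flows with equal RTTs, $x=C$ and $W=CR$.

| Scheduler | Buffer | Unfairness |
|---|---|---|
| SQF, limit cycle of [1] | at least $W^2$ | $W^2$ |
| RFQ without buffer | $0$ | at most $W^2/4$ |
| RFQ with buffer $B^*$ | $W^2/4$ | $0$ |

By Corollary 5.2, neither constant $1/4$ can be lowered as $W\to\infty$. By Theorem 4.1, no differentiating scheduler makes both columns $o(W^2)$. In this model the quadratic cost thus belongs to implicit differentiation itself. The RTT bias is avoidable, since RFQ gives each of $N$ TCP flows throughput $C/N$.

***Scope.*** All results concern the fluid model with constant RTTs and instantaneous feedback. When queuing delay is significant, acknowledgment clocking lets a scheduler act on sending rates directly (see [9]), and we make no claim for that setting. RFQ serves to prove tightness. Unlike SQF, it uses the RTTs and drops before the buffer is full.

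Under the service-weighted law with $B=bB^*$ and fixed $0<b<1$, Theorem 5.1 gives $\Delta^*=\Theta(C^2)$ as $C\to\infty$. We have not determined the constant in that range.

## Appendix A: Auxiliary result 1

**Proposition A.1.** *Let $k$ be a TCP flow, under either law and any scheduler. Let $\ell$ be continuous on $[s,t]$, with $0<\ell(v)\le\min(A_k(v),A_k(t))$. Then*
$$Q_k(t)+S_k(s,t)\ \ge\ \int_s^t\Bigl(\ell-\frac{2\alpha_k}\ell\Bigr)-2. \tag{7}$$
*Consequently (4) holds.*

*Proof.* We drop the index $k$. The rate $A$ stays positive because $L$ is locally integrable. The loss rate cancels between (1) and (2):
$$(Q-2\ln A)'=A-D-\frac{2\alpha g}{A} .$$
Put
$$F(v)=\int_v^tA,\qquad K=Q(t)+S(s,t)+\int_s^t\frac{2\alpha}\ell .$$
Integrate the identity over $[v,t]$ for $v\in[s,t]$. Using $Q(v)\ge0$, $g\le1$ and $A\ge\ell$, we get
$$F(v)\le K+2\ln\frac{A(v)}{A(t)} .$$
Equivalently,
$$\frac{d}{dv}e^{-F(v)/2}=\tfrac12A(v)e^{-F(v)/2}\ \ge\ \tfrac12A(t)e^{-K/2}.$$

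Let $s'=s+2/A(t)$. If $s'\ge t$, then $\int_s^t\ell\le2$. Otherwise, integrating the last inequality over $[s,s']$ gives $e^{-F(s')/2}\ge e^{-K/2}$, so $F(s')\le K$. Then $\int_s^t\ell\le2+F(s')\le2+K$. In both cases $\int_s^t\ell\le K+2$, which is (7).

To obtain (4), take $\ell(v)=a-\alpha(t-v)$. Since $A'\le\alpha$, this line lies below $A$ for $v\le t$. The part of $[t-\tau,t]$ where $\ell<\sqrt\alpha$ contributes at most $1/2$ to
$$\int_{t-\tau}^t\ell=a\tau-\tfrac12\alpha\tau^2 .$$
If that part is the whole interval, (4) is trivial. Otherwise apply (7) to the remaining interval, on which
$$\int\frac{2\alpha}\ell\le2\ln\frac a{\sqrt\alpha}\le2\ln(CR).$$
The total error is at most $\frac52+2\ln(CR)\le\varepsilon_k$. ∎

## Appendix B: Auxiliary result 2

**Proposition B.1.** *For all $B\ge0$ and $P\ge P_0$, there are nonnegative piecewise linear $c_k,d_k$ satisfying (P1)–(P4).*

*Proof.* Write $\Phi=\Phi(B)$ and $n=N-1$. We build one *probe* for each flow, bound the leads it creates, and then join the probes.

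**1) Parameters.** Let $\Phi_k$ be (3) with $\alpha_k,\beta_k$ in place of $\alpha_1,\beta_1$. For $k\ne1$ we have $\beta_1\beta_k\ge\alpha_1\alpha_k$, and so
$$0\le\frac1{\beta_k}-\frac1{\beta_1}=\frac{\alpha_k-\alpha_1}{\beta_1\beta_k}\le\frac1{\alpha_1}-\frac1{\alpha_k}.$$
Since $(h-\sqrt{2\sigma B})^+\le h$, it follows that $\Phi_k\le\Phi$.

Let $\tau=\sqrt{2B/\sigma}$, and set
$$r_k=\begin{cases}h-\alpha_k\tau,&\sigma\tau\le h,\\[3pt] \sqrt{(\beta_k/\sigma)\,(h^2-2\alpha_kB)^+},&\sigma\tau>h.\end{cases}$$
In both cases $0\le r_k\le r_1\le h$, and expanding gives
$$\Phi_k=\frac{r_k^2}{2\alpha_k}+\frac{r_k^2}{2\beta_k}. \tag{8}$$

**2) The probed flow $k$.** Start the probe at time 0 and put
$$r=r_k,\qquad t_1=\frac r{\alpha_k},\qquad t_2=t_1+\frac r{\beta_k},\qquad t_*=\frac h{\alpha_k}.$$
Let $p$ rise linearly from 0 to $r$ on $[0,t_1]$, fall linearly to 0 on $[t_1,t_2]$, and vanish afterwards. Its area is $\Phi_k$ by (8).

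Set $d_k=f+p$. Set $c_k=f+\alpha_kt$ on $[0,t_*]$ and $c_k=d_k$ afterwards. Then $c_k$ satisfies (P2).

The backlog $q_k$ is nondecreasing until $t_*$ and constant afterwards. It is at most $B$ in both cases:

- If $\sigma\tau\le h$, then $t_*=t_1+\tau\le t_2$. The final backlog is $\sigma\tau^2/2=B$.
- If $\sigma\tau>h$, then $r\le\beta_kh/\sigma$, so $t_2\le t_*$. The final backlog is $h^2/(2\alpha_k)-\Phi_k\le B$.

**3) The other flows.** For $j\ne k$ set $c_j=d_j=f-p_j$, where $p_j$ is defined as follows.

- On $[0,t_1]$, $p_j=p/n$.
- On $[t_1,t_2]$, $p_j=r/n-\alpha_j(t-t_1)$.
- After $t_2$, each positive $p_j$ keeps falling with slope $\alpha_j$ until it reaches zero, and then stays there. The remaining $p_j$ are scaled by a common nonincreasing factor so that $\sum_jp_j=0$.

Throughout, $\sum_jp_j=p$, so the service rates sum to $C$. Also $p_j\le h/n\le f$ and $p_j'\ge-\alpha_j$, so $c_j\ge0$ and $c_j'\le\alpha_j$. All rates have returned to $f$ by time $\max\bigl(t_*,\,t_1+r/(n\alpha_1)\bigr)\le2CR_1^2$. We give the probe the length $2CR_1^2$.

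**4) Leads.** During the probe, the lead of each flow $j$ first falls by some $m_j\ge0$ and then rises by some $M_j\ge0$. Here $m_k=0$, $M_k=\Phi_k$, and
$$m_j=\frac{r^2}{2n\alpha_k}+\frac{r^2}{2n^2\alpha_j}\qquad(j\ne k).$$
The leads have a constant sum, so $\sum_jm_j=\sum_jM_j$. Call this number $H$. We claim that
$$m_j\le\Phi,\qquad M_j\le\Phi,\qquad H\le N\Phi/2. \tag{9}$$

If $N=2$, the flow $j\neq k$ has $m_j=H=\Phi_k$ and $M_j=0$, so (9) holds.

If $N\ge3$, then $r^2/(2\alpha_i)\le r_1^2/(2\alpha_1)\le\Phi$ for every $i$, by (8). Hence $m_j\le(1/n+1/n^2)\Phi\le\Phi$ and $H\le(1+1/n)\Phi\le N\Phi/2$. Moreover,
$$\sum_{j\ne k}M_j=H-\Phi_k\le\sum_{j\ne k}\frac{r^2}{2n^2\alpha_j}\le\frac\Phi n .$$
This proves (9).

The lead of flow $j$ stays in $[0,\Phi]$ during the probe if it starts in
$$I_j=\bigl[m_j,\ \Phi-(M_j-m_j)^+\bigr].$$
By (9), these intervals are nonempty. Their left ends sum to $H\le N\Phi/2$, and their right ends sum to at least $N\Phi-H\ge N\Phi/2$. We can therefore choose $y^{(k)}\in\prod_jI_j$ with coordinate sum $N\Phi/2$. Started from $y^{(k)}$, the vector of leads remains in the convex set
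$$Y=\Bigl\{y\in[0,\Phi]^N:\ \sum_jy_j=N\Phi/2\Bigr\}.$$

**5) Assembly.** Let $\lambda=NCR_1^2$, and let $b$ be the symmetric tent function with base $2\lambda$ and area 1. If $|\xi|\le C^2R_1^2$, then $|\xi b|\le f$ and $|\xi b'|\le\alpha_1$. Both $\Phi$ and the backlog left by a probe are at most $C^2R_1^2$.

Begin with the rest, and count leads from the initial vector $y^{(1)}$. For $k=1,\dots,N$, append three pieces:

1. The probe of flow $k$, which leaves a backlog $q$.
2. A piece with $c_k=f-qb$ and all other admission and service rates equal to $f$. It clears the backlog and leaves the leads unchanged.
3. A piece with $c_j=d_j=f+\xi_jb$ for all $j$. Here $\xi$ is $y^{(k+1)}$ minus the current vector of leads, and $y^{(N+1)}=y^{(1)}$.

In the third piece $\sum_j\xi_j=0$, and the leads move along a segment inside $Y$.

The $3N$ pieces last $N(2+4N)CR_1^2=P_0-CR_1^2$ in total, so with the rest they fill $[0,P]$. The leads stay in $Y$ and return to $y^{(1)}$, and at most one backlog is nonzero at any time. Properties (P1)–(P4) follow. ∎
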